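# How Many Factors Does the White Noise Test Find in White Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Tsay (2022) count the factors of a $p$-dimensional time series by rotating it onto the eigenvectors of a matrix built from sample autocovariances, and then testing the trailing coordinates for white noise. The rotation uses the very autocovariances that are tested. This article studies the effect of that reuse on the maximum cross-correlation test. We take Gaussian noise, independent of the factors, whose covariance has finitely many unrestricted eigenvalues and a well-conditioned remainder. If $p\to\infty$ and $p/n$ stays below a small constant, where $n$ is the sample size, then with conventional critical values the procedure declares a positive fraction of all $p$ coordinates to be factors. This holds for any fixed number of factors of any strength, and it contradicts a published consistency theorem. If the remainder is isotropic and $p=o(n)$, the fraction is asymptotically at least an explicit Marchenko–Pastur probability: $0.391$ when the rotation uses one lag and $0.424$ when it uses two. For standard Gaussian white noise, $p^3=o(n)$ and a slowly vanishing test level, this is the exact limit. We also show that, for $p=o(n)$, a critical value valid over the whole class must have order $\sqrt p$ rather than $\sqrt{\log p}$. Under further conditions on the factors and loadings, this order restores consistency.

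## 1 Introduction

In many factor models for time series, a few latent processes carry all the serial dependence and the rest of the series is white noise. The loading space is then estimated from the leading eigenvectors of a matrix $\hat M$ formed from lagged autocovariances; see Lam, Yao and Bathia (2011). The number of factors can be estimated from the eigenvalues of $\hat M$, as in Lam and Yao (2012) and Li, Wang and Yao (2017). Alternatively, one can test directly for white noise, as Pan and Yao (2008) did in low dimensions.

Gao and Tsay (2022) combined the two ideas in order to handle noise with diverging eigenvalues. They rotate the data onto the eigenvectors of $\hat M$ and remove leading coordinates until the others pass a high-dimensional white noise test. The test is either that of Chang, Yao and Zhou (2017), based on the largest sample cross-correlation, or the rank test of Tsay (2020). Their Theorem 5(i) states that the first version is consistent. Sequential testing of this kind has since been used for unit-root series, matrix-valued series and regressions with latent factors (Gao and Tsay, 2020a, 2020b, 2024).

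The null theory of the maximum cross-correlation test concerns coordinates fixed in advance. Chang, Yao and Zhou (2017) also recommend a preliminary data-dependent transformation, but their theorems do not cover it. Other work uses statistics that do not raise the issue. Virta and Nordhausen (2018) use a sum of squares over the trailing block in fixed dimension, and Chang, Jiang, Qiao and Yang (2026) test factor-model residuals in the original coordinates. To our knowledge, the following question has not been asked. *When the coordinates are chosen by the autocovariances under test, where does the sequential procedure stop?*

We give three answers, all for Gaussian noise that is independent of the factors and has a well-conditioned covariance apart from finitely many eigenvalues.

1. With conventional critical values, the procedure stops only after a positive fraction of the coordinates has been removed, whenever $p\to\infty$ and $p\le c_0n$ for a small constant $c_0$. A larger sample does not help, and neither do stronger factors.
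2. For isotropic noise and $p=o(n)$, we bound this fraction below by an explicit constant between $0.39$ and $0.5$. The bound is attained for pure noise when $p^3=o(n)$.
3. For $p=o(n)$, one large noise eigenvalue can raise the statistic to order $\sqrt p$. Critical values of that order are therefore necessary, and we give conditions under which they are sufficient.

The gap between $\sqrt{\log p}$ and $\sqrt p$ parallels the range of the post-selection constants of Berk et al. (2013) in regression. Our results concern the correlation statistic and make no claim about the rank test; see Section 4.

The main difficulty is to find the sharp size of the largest entry of a random matrix in a basis made of its own singular vectors. For an exactly invariant matrix, this is close to the problem for Haar matrices solved by Jiang (2005). Sample autocovariance matrices are not invariant. Bounds on singular vector overlaps from local laws, such as those of Cipolloni et al. (2023), lose a factor $p^{\epsilon}$, whereas here the constant in front of $\sqrt{\log p}$ decides the outcome. We instead construct small rotations of the autocovariances that leave $\hat M$ unchanged and create one large correlation. We then count them, in the manner of the switching method for random graphs (McKay and Wormald, 1990).

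Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\sigma_{\min}$ for the smallest singular value. A prime denotes transposition, and "w.h.p." means with probability tending to one.

## 2 The Model and Methodology

### 2.1 Setting

We observe $y_1,\dots,y_n\in\mathbb R^p$ from the model of Gao and Tsay (2022),
$$y_t=L_1f_t+L_2\varepsilon_t. \tag{2.1}$$
Here $[L_1,L_2]$ is a nonsingular $p\times p$ matrix, $f_t$ is an $r$-dimensional factor process, and $\varepsilon_t$ is a $(p-r)$-dimensional white noise. The integer $r\ge0$ is fixed.

Since the mean is zero, we use $\hat\Sigma(k)=n^{-1}\sum_{t=k+1}^ny_ty_{t-k}'$. For a fixed $k_0\ge1$, let
$$\hat M=\sum_{k=1}^{k_0}\hat\Sigma(k)\hat\Sigma(k)'.$$
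Let $g_1,\dots,g_p$ be orthonormal eigenvectors of $\hat M$ in decreasing order of the eigenvalues, chosen by a measurable rule that depends only on $\hat M$.

### 2.2 The Sequential Test

The rotated series $g_i'y_t$ has sample variance $s_i=g_i'\hat\Sigma(0)g_i$. The scaled cross-correlations of these series are
$$z_{ij}(k)=\frac{\sqrt n\,g_i'\hat\Sigma(k)g_j}{\sqrt{s_is_j}}.$$
Fix the number $m\ge1$ of lags to be tested. After $h$ coordinates have been removed, the test statistic is
$$T_n(h)=\max_{1\le k\le m}\ \max_{i,j>h}|z_{ij}(k)|,$$
with $T_n(p)=0$. Given critical values $c_n(h)\ge0$, the estimated number of factors is
$$\hat r=\min\{h\ge0:T_n(h)\le c_n(h)\}.$$
For fixed coordinates, each $z_{ij}(k)$ would be approximately standard normal under the null hypothesis. The Bonferroni critical value at level $\alpha_n$ is
$$c_n(h)=\Phi^{-1}\Big(1-\frac{\alpha_n}{2m(p-h)^2}\Big). \tag{2.2}$$

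### 2.3 The Effect of the Rotation

The following rationale is informal. Let $y_t$ be standard white noise, and put $A=\sqrt n[\hat\Sigma(1),\dots,\hat\Sigma(k_0)]$. The entries of $A$ have variance about one, so all its rows have about the same length.

After rotation, the squared length of row $i$ is the $i$th eigenvalue $\lambda_i$ of $AA'=n\hat M$. The entries of that row therefore have variance about $\lambda_i/(k_0p)$. These variances follow the Marchenko–Pastur law, however large $n$ is. They average to one, but a maximum responds to the largest of them. One thus expects the test to keep rejecting until every row with variance above one has been removed.

## 3 Theoretical Properties

Let $\omega_1\ge\dots\ge\omega_{p-r}$ be the eigenvalues of $L_2'L_2$.

**Assumption 1.** The $\varepsilon_t$ are independent $N(0,I_{p-r})$ vectors, independent of $\{f_t\}$. The process $\{f_t\}$ is strictly stationary and ergodic, with mean zero and covariance $I_r$, and its law does not depend on $n$.

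**Assumption 2.** For fixed $K\ge0$ and $\chi\ge1$, we have $\chi^{-1}\le\omega_j\le\chi$ for all $j>K$.

**Assumption 3.** $\max_hc_n(h)\le\{2+o_p(1)\}\sqrt{\log p}$.

Assumption 1 is the most favorable case for a white noise test. Assumption 2 contains Assumption 5 of Gao and Tsay (2022), and it places no condition on $\omega_1,\dots,\omega_K$ or on $L_1$. Assumption 3 holds for (2.2) whenever $\log(1/\alpha_n)=o(\log p)$, and in particular at any fixed level.

### 3.1 General Noise Covariance

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $0<\theta<1+1/k_0$. There are constants $\kappa,c_0>0$, depending only on $(\chi,k_0,\theta)$, such that if $p\to\infty$ and $p\le c_0n$, then*
$$P\big(T_n(\lfloor\kappa p\rfloor)>2\sqrt{\theta\log p}\big)\to1.$$
*In particular, taking $\theta>1$, we have $P(\hat r>\kappa p)\to1$ under Assumption 3.*

**Remark 1.** Theorem 5(i) of Gao and Tsay (2022) asserts that $P(\hat r=r)\to1$ under conditions that allow Gaussian noise and $p\to\infty$ with $p=o(n)$; see their Remark 6. Theorem 1 gives $P(\hat r=r)\to0$, and for this it needs the bound of Assumption 3 only at $h=r$.

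The bootstrap critical value of Chang, Yao and Zhou (2017) is at most (2.2) times the largest estimated standard deviation of the correlations tested. It thus obeys the bound whenever these estimates are uniformly $1+o_p(1)$. At $h=r$, under the conditions of those two papers, the estimates tend to one for each fixed $p$. They therefore do so uniformly when $p$ grows slowly enough.

### 3.2 The Fraction of Spurious Factors

Consider the Marchenko–Pastur law with mean one and ratio $1/k_0$. For $0\le x\le1$, let $\mu(x)$ be the point of its support that has mass $x$ to its right. The function $\mu$ is continuous and strictly decreasing, with $\mu(0)=(1+k_0^{-1/2})^2$. Integrating the density shows that $\mu(x)=1$ at
$$x=\varrho(k_0)=\frac12-\frac1{2\pi}\Big\{\sqrt{4k_0-1}-(4k_0-2)\arcsin\frac1{2\sqrt{k_0}}\Big\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\omega_{K+1}=\dots=\omega_{p-r}$, and let $p\to\infty$ with $p=o(n)$.*

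*(i) For each $x\in[0,1)$,*
$$T_n(\lfloor xp\rfloor)\ge\{2-o_p(1)\}\sqrt{\mu(x)\log p}.$$
*Under Assumption 3, it follows that $\hat r/p\ge\varrho(k_0)-o_p(1)$.*

*(ii) Suppose also that $r=K=0$ and $p^3=o(n)$. Then, for $0\le x\le\varrho(k_0)$,*
$$\frac{T_n(\lfloor xp\rfloor)}{2\sqrt{\log p}}\xrightarrow{\ p\ }\sqrt{\mu(x)}.$$
*If (2.2) is used with $\alpha_n\to0$ and $\log(1/\alpha_n)=o(\log p)$, then*
$$\hat r/p\xrightarrow{\ p\ }\varrho(k_0).$$

**Remark 2.** We have $\varrho(1)=2/3-\sqrt3/(2\pi)\approx0.391$, $\varrho(2)\approx0.424$ and $\varrho(5)\approx0.452$. As $k_0\to\infty$, $\varrho(k_0)\to1/2$. In the setting of part (ii), the rotation multiplies the first test statistic by $1+k_0^{-1/2}$ asymptotically. Using more lags in $\hat M$ reduces this factor, but it does not remove the spurious factors.

### 3.3 The Order of a Valid Critical Value

Remark 2 might suggest doubling the critical value. The next theorem shows that no constant factor is enough. For its second part, let $B$ be an orthonormal basis of the orthogonal complement of the columns of $L_1$.

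**Assumption 4.** If $r\ge1$, the following hold.

(a) The eigenvalues of $L_1'L_1$ are all of exact order $\lambda$, where $1\le\lambda=O(p)$, and $\omega_1=O(\lambda)$.

(b) $\sigma_{\min}(B'L_2)$ is bounded away from zero.

(c) Every nonzero linear combination of $f_t$ has a nonzero autocorrelation at some lag between $1$ and $\min(m,k_0)$.

**Theorem 3.** *Let $p\to\infty$ with $p=o(n)$.*

*(i) There is an $\omega_0$, depending only on $k_0$, with the following property. If the $y_t$ are independent $N(0,\operatorname{diag}(\omega,1,\dots,1))$ and $\omega_0\le\omega=o(p)$, then w.h.p.*
$$T_n(0)\ge\frac{\sqrt{p/\omega}}{4(k_0+1)}.$$

*(ii) Under Assumptions 1, 2 and 4, $T_n(r)\le\{2+o_p(1)\}\sqrt p$. If $c_n(h)=c\sqrt p$ for a constant $c>2$, then $P(\hat r=r)\to1$.*

**Remark 3.** With $\omega=\omega_0$, part (i) shows that every critical value of order $o(\sqrt p)$ fails for a white noise with bounded condition number. In (2.2), order $\sqrt p$ corresponds to a level that is exponentially small in $p$. With $\omega=p^{1-\delta}$ and $0<\delta<1$, the statistic is at least of order $p^{\delta/2}$. A diverging noise eigenvalue, the feature for which the procedure was designed, can thus inflate the statistic by a power of $p$.

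## 4 Discussion and Concluding Remarks

On the white noise space, the population version of $\hat M$ is zero. The trailing eigenvectors are therefore determined by sampling error alone. A consistent estimate of the space they span does not justify treating them as fixed coordinates.

Choosing coordinates from the lag-zero covariance is different. Suppose $r=0$, $p<n$ and the data are Gaussian. The normalized principal component scores of the rotated series agree, up to sign, with those of $y_t$, and with random signs they form a uniformly distributed orthonormal frame. Passing to principal components before the first test therefore undoes the rotation.

The rank test in Gao and Tsay (2022) includes a standardization that can be carried out in this way, and their high-dimensional tables report that test. Our theorems neither contradict nor prove their Theorem 5(ii), which concerns it.

We have proved that $\varrho(k_0)$ is the exact limit only for pure isotropic noise with $p^3=o(n)$. Elsewhere we have lower bounds. The results are asymptotic, and we expect the convergence in Theorem 2 to be slow, as is usual for Gaussian maxima.

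## Appendix: Proofs

Constants $C$ depend only on $\chi$ and $k_0$, and in Lemma 1 on the number of lags. We use standard facts about Gaussian matrices: the norm bounds and the Hanson–Wright inequality in Vershynin (2018), and the Marchenko–Pastur theorem with convergence of the largest eigenvalue in Bai and Silverstein (2010).

### A.1 Two Lemmas on Sample Autocovariances

Put $q=r+K$ and $d=p-q$. By the singular value decomposition of $L_2$, the $n\times p$ data matrix can be written as
$$Y=\sqrt n\,U\Gamma+E\Lambda'.$$
Here $E$ is an $n\times d$ standard Gaussian matrix with rows $e_t'$, independent of $(U,\Gamma)$. The $q$ columns of $U$ are an orthonormal basis for the $r$ factor series and the $K$ leading noise series. After a fixed rotation of $y_t$, we may take $\Lambda'=[\Sigma^{1/2},0]$, where $\Sigma$ is diagonal with entries in $[\chi^{-1},\chi]$.

Let $J$ be the $n\times n$ lag matrix, so that $\hat\Sigma(k)=Y'J^kY/n$, and write $J^{-k}=(J')^k$. Put
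$$X_k=E'J^kE/\sqrt n,\qquad X=[X_1,\dots,X_{k_0}],\qquad \bar\Lambda=I_{k_0}\otimes\Lambda,\qquad\bar\Sigma=I_{k_0}\otimes\Sigma.$$
The matrix $A=[A_1,\dots,A_{k_0}]$ of Section 2.3 decomposes as
$$A=A^0+A^1,\qquad A^0=\Lambda X\bar\Lambda'.$$
The matrix $A^1$ has rank at most $i_0=q(k_0+1)$. It is a function of $U$, $\Gamma$ and $U'J^kE$ for $|k|\le k_0$.

For a deterministic $\Theta$ with $\|\Theta\|\le1$, the Hanson–Wright inequality and a net argument give, w.h.p.,
$$\|E'\Theta E-\operatorname{tr}(\Theta)I\|\le C(\sqrt p\,\|\Theta\|_F+p). \tag{A.1}$$
Hence $\|X\|\le C\sqrt p$ w.h.p. By Weyl's inequality, the eigenvalues $\lambda_i$ of $AA'$ then satisfy
$$\lambda_i\le\|A^0\|^2\le Cp\qquad(i>i_0). \tag{A.2}$$

The first lemma is a lagged analogue of the Gaussian approximation of Wishart matrices in Jiang and Li (2015) and Bubeck et al. (2016).

**Lemma 1.** *Fix $l\ge1$, and let $p\to\infty$ with $p/n$ sufficiently small. There are independent standard Gaussian $d\times d$ matrices $G_1,\dots,G_l$ such that $\max_k\|X_k-G_k\|\le Cp/\sqrt n$ w.h.p. The total variation distance between the laws of $(X_k)_{k\le l}$ and $(G_k)_{k\le l}$ is at most $C(p^3/n)^{1/2}$.*

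*Proof.* Divide the times into residue classes $0,\dots,l$ modulo $l+1$, and set $e_t=0$ outside $1\le t\le n$. For $1\le c\le l$, let $E_c$ have rows $e_t'$ for $t$ in class $c$. Let the corresponding row of $D_c$ list $e_{t+k}'$ for the $2c$ offsets $1\le|k|\le l$ that lead to a lower class.

Write $D_c'D_c=n(I+\Xi_c)/(l+1)$. Then $\|\Xi_c\|\le C\sqrt{p/n}$ w.h.p. by (A.1), and $\|\Xi_c\|_F^2$ has expectation at most $Cp^2/n$. The matrix $Z_c=E_c'D_c(D_c'D_c)^{-1/2}$ is standard Gaussian and independent of the lower classes. So $Z_1,\dots,Z_l$ are independent.

Each $X_k$ is $(l+1)^{-1/2}$ times a sum of $l+1$ blocks, or transposed blocks, of the matrices $Z_c(I+\Xi_c)^{1/2}$. No block is used twice. Define $G_k$ by the same sum with $\Xi_c=0$. This gives the first claim.

Given the lower classes, Pinsker's inequality bounds the total variation distance between $Z_c(I+\Xi_c)^{1/2}$ and $Z_c$ by $C\sqrt p\,\|\Xi_c\|_F$. Taking expectations and summing over $c$ gives the second claim. ∎

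For larger $p$, we replace the total variation bound by a local bound on a conditional density.

**Lemma 2.** *Let $\eta\in(0,1)$, and let $p\to\infty$ with $p/n$ sufficiently small in terms of $(\eta,k_0)$. There is a random element $\xi$ that determines $A^1$ and $\hat\Sigma(0)$, and given which $X$ has a Lebesgue density $\varphi_\xi$. There is also a function $X^\circ$ of $(X,\xi)$ such that, w.h.p., $\|X^\circ-X\|\le\eta\sqrt p$ and*
$$\log\frac{\varphi_\xi(X+\Delta)}{\varphi_\xi(X)}\ge-\langle X^\circ,\Delta\rangle-\frac{1+\eta}2\|\Delta\|_F^2\qquad\text{for all }\|\Delta\|_F\le\sqrt p. \tag{A.3}$$

*Proof.* Fix a large integer $\ell$. Choose $N=\lfloor(n-k_0)/(\ell+k_0)\rfloor$ runs of $\ell$ consecutive times, each preceded and followed by $k_0$ times that belong to no run. Call all times outside the runs *outer*. Let $Z$ be the $N\times\ell d$ matrix whose rows list the $e_t$ of each run.

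Consider the following vectors in $\mathbb R^N$, indexed by the runs:

- each coordinate of $e_t$ at each of the $2k_0$ outer positions adjacent to a run;
- each column of $U$ at each of the $\ell+2k_0$ positions in or adjacent to a run.

For large $p$, they lie in a subspace of dimension $3k_0p$, chosen as a function of $U$ and the outer observations. Let $\Pi$ be the projection onto it. Let $\mathcal F$ be generated by $U$, $\Gamma$, the outer observations and $\Pi Z$.

Then $W=Z'(I-\Pi)Z$ is independent of $\mathcal F$, and it is standard Wishart with $\nu=N-3k_0p$ degrees of freedom. The matrices $U'J^kE$ with $|k|\le k_0$ are $\mathcal F$-measurable. In terms of the $d\times d$ blocks of $W$,
$$E'J^kE=\Upsilon_k+\sum_{j=1}^{\ell-k}W_{j+k,j}\qquad(0\le k\le k_0),$$
where $\Upsilon_k$ is $\mathcal F$-measurable.

For $\Delta=[\Delta_1,\dots,\Delta_{k_0}]$, let $H(\Delta)$ be the symmetric matrix with blocks $H_{j+k,j}=\sqrt n\,\Delta_k/(\ell-k)$ for $1\le k\le k_0$. All its other blocks on or below the diagonal are zero. Adding $H(\Delta)$ to $W$ adds $\Delta$ to $X$ and leaves $E'E$ unchanged.

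Take $\xi=(\mathcal F,W-H(X))$. It determines $A^1$ and $\hat\Sigma(0)$. The conditional density of $X$ is proportional to the Wishart density of $W$. Since $\operatorname{tr}H=0$, the left side of (A.3) equals
$$\frac{\nu'}2\{\log\det(W+H)-\log\det W\},\qquad\nu'=\nu-\ell d-1.$$

Put $\zeta=\ell^{-1/2}+\ell^2\sqrt{p/n}$. Both $\nu\ell/n$ and $\nu'/\nu$ equal $1+O(\zeta)$. W.h.p., $\|W/\nu-I\|\le C\ell\sqrt{p/n}$. Also, $\|H\|_F^2=\{2+O(\zeta)\}\nu\|\Delta\|_F^2$, so that $\|H\|/\nu=O(\zeta)$. A second-order expansion gives (A.3), with $C\zeta$ in place of $\eta$ and
$$X_k^\circ=-\frac{\nu'\sqrt n}{\ell-k}\sum_j(W^{-1})_{j+k,j}.$$

Since $W^{-1}=2I/\nu-W/\nu^2+O(\ell^2p/(n\nu))$ in operator norm,
$$X_k^\circ=\{1+O(\zeta)\}(X_k-\Upsilon_k/\sqrt n)+O(\zeta\sqrt p).$$
For $k\ge1$, the matrix $\Upsilon_k$ has two parts. The first consists of the $O(n/\ell)$ products that involve an outer time, and it is bounded by (A.1). The second is a sum of at most $\ell$ blocks of $Z'\Pi Z$, each of norm at most $C\ell p$ w.h.p. Thus $\|\Upsilon_k\|\le C\zeta\sqrt{np}$, and $\|X^\circ-X\|\le C\zeta\sqrt p$. Choose $\ell$ large and then $p/n$ small. ∎

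### A.2 Rotations That Preserve the Eigenvectors

Fix $\epsilon\in(0,1/2)$. From now on, $p\le c_0n$ with $c_0$ sufficiently small in terms of $(\epsilon,\chi,k_0)$. We use Lemma 2 with $\eta=\epsilon^2$.

Divide the $d$ coordinates into at most $C/\epsilon$ bins, such that the diagonal entries of $\Sigma$ within a bin differ by a factor of at most $1+\epsilon$. Discard the bins with fewer than $\epsilon^{3/2}p$ elements. For each remaining bin $b$, let $\mathcal V_b\subset\mathbb R^{k_0p}$ be spanned by its coordinates at all $k_0$ lags, and put
$$\mathcal K_b=\mathcal V_b\cap\ker A^1,\qquad N_b=\dim\mathcal K_b.$$
Let $P_b$ project onto $\mathcal K_b$, and let $P=\sum_bP_b$. For large $p$,
$$N_b\ge\epsilon^{3/2}p/2,\qquad\operatorname{rank}(I-P)\le C\epsilon^{1/2}p. \tag{A.4}$$

The group $\mathbb G=\prod_bSO(\mathcal K_b)$ is determined by $\xi$. Regard $\mathbb R^{k_0d}$ as a coordinate subspace of $\mathbb R^{k_0p}$. For a matrix $R$ acting on it, write $\tilde R=\bar\Sigma^{1/2}R\bar\Sigma^{-1/2}$.

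For $R\in\mathbb G$, we have $A^1R=A^1$. Hence, with $\xi$ fixed, the map $X\mapsto X\tilde R$ takes $A$ to $AR$. It preserves Lebesgue measure, $\hat M$, the $g_i$ and the $s_i$.

Let $w_j=(g_j',0,\dots,0)'\in\mathbb R^{k_0p}$, and define
$$a_{ib}=P_bA'g_i=P_b(A^0)'g_i,\qquad w_{jb}=P_bw_j,\qquad V_{ij}=\sum_b\frac{\|a_{ib}\|^2\|w_{jb}\|^2}{N_b}.$$
The quantity $V_{ij}$ is invariant under $\mathbb G$. It is the variance of
$$x_{ij}=g_i'Aw_j=\sqrt{s_is_j}\,z_{ij}(1)$$
under a uniformly distributed element of $\mathbb G$. When $\|X\|\le C\sqrt p$, we have $V_{ij}\le C\epsilon^{-3/2}$.

**Proposition 1.** *There is a constant $C_0=C_0(\chi,k_0)$ with the following property. Fix $\theta,v,\kappa>0$ with $(1+C_0\epsilon^{1/4})\theta<v$. For a deterministic $h=h_n$, let*
$$\mathcal P=\{(i,j):\ i,j>h,\ \min(s_i,s_j)\ge1/(4\chi),\ V_{ij}\ge vs_is_j\}.$$
*Then $P\big(|\mathcal P|\ge\kappa p^2,\ T_n(h)\le2\sqrt{\theta\log p}\big)\to0$.*

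*Proof.* Put $u=2\sqrt{\theta\log p}$. Let $X_{(b)}$ consist of the columns of $X$ that belong to $\mathcal V_b$. Let $\mathcal B$ be the event that all of the following hold:

- $|\mathcal P|\ge\kappa p^2$ and $\max_{\mathcal P}|z_{ij}(1)|\le u$;
- the conclusions of Lemma 2 hold, and $\|X\|\le C\sqrt p$;
- for every $b$,
$$\|X_{(b)}'X_{(b)}-dI\|\le C(\sqrt{pN_b}+\epsilon^2p). \tag{A.5}$$

The last two items hold w.h.p., by Lemmas 1 and 2. It therefore suffices to show that $P(\mathcal B)\to0$. We condition on $\xi$. The $O$ and $o$ terms below are uniform over $\xi$, over $X\in\mathcal B$ and over pairs, but they may depend on the fixed constants.

*Step 1: most pairs are tame.* Put $Q=\bar\Sigma^{1/2}X'X^\circ\bar\Sigma^{-1/2}$, so that $\|Q\|\le Cp$. Let $\tau=(\log p)^{1/4}$. Call $(i,j)$ *tame* if, for every $b$,
$$|x_{ij}|\le\tau,\qquad|a_{ib}'w_{jb}|\le\tau,\qquad|a_{ib}'(Q-Q')w_{jb}|\le\tau p.$$
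The $g_i$ are orthonormal, and so are the $w_j$. By (A.2), the sums of squares of the three quantities over $i>i_0$ and all $j$ are at most $Cp^2$, $Cp^2$ and $Cp^4$. Hence all but $o(p^2)$ pairs are tame.

Let $\mathcal B_\pi$ be the part of $\mathcal B$ on which the pair $\pi$ is tame and belongs to $\mathcal P$. For large $p$,
$$\sum_\pi P(\mathcal B_\pi\mid\xi)\ge\tfrac12\kappa p^2P(\mathcal B\mid\xi). \tag{A.6}$$

*Step 2: a rotation that creates a large entry.* Fix $\pi=(i,j)$ and $X\in\mathcal B_\pi$. Drop the indices $i,j$ from $a_{ib}$, $w_{jb}$ and $V_{ij}$. For a small fixed $\delta>0$, set $t=(1+\delta)u\sqrt{s_is_j}$.

Call a bin *active* if $\|a_b\|\|w_b\|\ge p^{1/4}$. Put
$$\vartheta_b=\frac{t\,\|a_b\|\|w_b\|}{N_bV}$$
for active bins, and $\vartheta_b=0$ for the others. These angles are constant on orbits of $\mathbb G$. The quantities $V$, $s_i$ and $s_j$ are bounded above and away from zero, and the inactive bins contribute $O(p^{-1/2})$ to $V$. Hence
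$$\vartheta_b=O\big(\sqrt{\log p/p}\big),\qquad\sum_bN_b\vartheta_b^2=\{1+o(1)\}\,t^2/V. \tag{A.7}$$

For an active bin, let $\phi_b$ be the angle between $a_b$ and $w_b$. Tameness gives $|\cos\phi_b|\le\tau p^{-1/4}$. Define
$$\Omega_b=\frac{a_bw_b'-w_ba_b'}{\|a_b\|\|w_b\|\sin\phi_b},\qquad\Pi_b=\Omega_b\Omega_b',$$
$$R_\pi=I+\sum_{b\text{ active}}\{\sin\vartheta_b\,\Omega_b-(1-\cos\vartheta_b)\Pi_b\}\in\mathbb G.$$
Here $\Pi_b$ is the projection onto the plane of $a_b$ and $w_b$. Replacing $A$ by $AR_\pi$ turns $a_b$ toward $w_b$ in this plane, so that $\phi_b$ becomes $\phi_b-\vartheta_b$. It increases $x_{ij}$ by
$$\sum_b\|a_b\|\|w_b\|\{\cos(\phi_b-\vartheta_b)-\cos\phi_b\}=\{1+o(1)\}\,t.$$
The new value of $z_{ij}(1)$ is therefore at least $(1+\delta/2)u$.

The increment $\Delta=X(\tilde R_\pi-I)$ has $\|\Delta\|_F^2=O(\log p)$. Before the rotation, all entries indexed by $\mathcal P$ were at most $u$. So at most a constant number $C_1$ of them reach $(1+\delta/2)u$ afterwards.

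Let $\mathcal E_\pi$ be the event that $\pi\in\mathcal P$, that its entry is at least $(1+\delta/2)u$, and that at most $C_1$ pairs of $\mathcal P$ have this property. Since $\mathcal P$ is invariant, the map $X\mapsto X\tilde R_\pi$ takes $\mathcal B_\pi$ into $\mathcal E_\pi$. By definition,
$$\sum_\pi P(\mathcal E_\pi\mid\xi)\le C_1. \tag{A.8}$$

*Step 3: the change of volume.* Lebesgue measure is invariant under the compact group $\mathbb G$, so we may integrate first over orbits with Haar measure.

For a Haar-distributed $O\in\mathbb G$, the vectors $O'a_b$ are independent and uniform on spheres. Given these vectors, $O$ is uniform on the corresponding coset of their stabilizer. At the point $X\tilde O$, the rotation $R_\pi$ depends on $O$ only through these vectors. Multiplication by it therefore carries the uniform law on one coset to the uniform law on another.

On each sphere, the map subtracts $\vartheta_b$ from the polar angle about $w_b$ and fixes the remaining polar coordinates. The polar angle has density proportional to $\sin^{N_b-2}\phi$. Consequently,
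$$P(\mathcal E_\pi\mid\xi)\ge\int_{\mathcal B_\pi}\varphi_\xi(X\tilde R_\pi)\,\mathcal J_\pi\,dX,\qquad\mathcal J_\pi=\prod_{b\text{ active}}\Big\{\frac{\sin(\phi_b-\vartheta_b)}{\sin\phi_b}\Big\}^{N_b-2}. \tag{A.9}$$
Tameness gives $N_b\vartheta_b|\cot\phi_b|=O(\tau t)=o(\log p)$. Expanding $\log\sin$ to second order and using (A.7), we obtain
$$\log\mathcal J_\pi=-\frac{t^2}{2V}+o(\log p). \tag{A.10}$$

*Step 4: the change of density.* We insert $\Delta$ in (A.3). Different bins affect disjoint columns of $X$, so their contributions add.

The term of first order in $\vartheta_b$ is $-\sin\vartheta_b\langle Q,\Omega_b\rangle$. By tameness, it is $O(\tau t)=o(\log p)$. Terms of third and higher order are $O(p\vartheta_b^3)=o(1)$. Since $\|X^\circ-X\|\le\epsilon^2\sqrt p$, the second-order term is at least
$$\tfrac12\vartheta_b^2\{\langle X'X,\Psi_b\rangle-C\epsilon^2p\},\qquad\Psi_b=\tilde\Pi_b-\tilde\Omega_b\tilde\Omega_b'.$$

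The matrix $\Psi_b$ is supported on $\mathcal V_b$ and has rank at most four. Its norm is at most $C\epsilon$, because $\bar\Sigma$ is within a factor $1+\epsilon$ of a scalar on $\mathcal V_b$. Since $\Omega_b$ is antisymmetric and $\|\Omega_b\|_F^2=2$,
$$|\operatorname{tr}\Psi_b|=\sum_{k,l}(\Omega_b)_{kl}^2\Big\{\frac12\Big(\frac{\bar\Sigma_{kk}}{\bar\Sigma_{ll}}+\frac{\bar\Sigma_{ll}}{\bar\Sigma_{kk}}\Big)-1\Big\}\le C\epsilon^2.$$
By (A.5) and (A.4),
$$|\langle X'X,\Psi_b\rangle|+C\epsilon^2p\le C(\epsilon^2p+\epsilon\sqrt{pN_b})\le C\epsilon^{1/4}N_b.$$
Combining this with (A.7) and (A.10) gives
$$\log\frac{\varphi_\xi(X\tilde R_\pi)\,\mathcal J_\pi}{\varphi_\xi(X)}\ge-(1+C_0\epsilon^{1/4})\frac{t^2}{2V}-o(\log p).$$

*Step 5: counting.* On $\mathcal P$, we have $t^2/(2V)\le2(1+\delta)^2(\theta/v)\log p$. For small $\delta$, (A.9) and Step 4 therefore give
$$P(\mathcal E_\pi\mid\xi)\ge p^{-\beta}P(\mathcal B_\pi\mid\xi)$$
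for some $\beta<2$. Sum over $\pi$, and use (A.6) and (A.8). This gives $P(\mathcal B\mid\xi)\le2C_1\kappa^{-1}p^{\beta-2}\to0$. ∎

### A.3 Proofs of Theorems 1 and 2

It remains to find many pairs with inflated variance. Put
$$\sigma_j=\|\Lambda'g_j\|^2,\qquad\mu_i=\frac{\lambda_i}{k_0\operatorname{tr}\Sigma}.$$
Call an index $j$ *regular* if $j>i_0$, $\sigma_j\ge1/(2\chi)$ and $|s_j/\sigma_j-1|\le\epsilon$. A regular index has $s_j\ge1/(4\chi)$.

**Lemma 3.** *W.h.p., all but a bounded number of indices are regular. Moreover, all but $C\epsilon^{1/4}p$ indices $i$ satisfy*
$$\sum_{j\ \mathrm{regular}}V_{ij}\ge(\mu_i-C\epsilon^{1/4})\operatorname{tr}\Sigma. \tag{A.11}$$

*Proof.* The squared projections of the $g_j$ on $\ker\Lambda'$ sum to $q$. So $\sigma_j\ge1/(2\chi)$ for all but at most $2q$ indices. Next,
$$\sqrt{s_j}=\|U\Gamma g_j+E\Lambda'g_j/\sqrt n\|,\qquad\|E'E/n-I\|\le C\sqrt{c_0}.$$
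The first claim thus follows if $\sum_{j>i_0}\|\Gamma g_j\|^2$ is bounded w.h.p.

Let $\Pi$ project onto $\ker\Gamma$, and put $\Psi=\Pi\Lambda E'J'U$. Writing $A_1^0$ for the first block of $A^0$, we have
$$\Psi\Gamma g_j=\Pi(A_1-A_1^0)'g_j.$$
By ergodicity, the first row of $U$ tends to zero in probability, so $U'JJ'U\to I_q$. The matrix $E$ is independent of $(U,\Gamma)$, and $\Lambda'\Pi\Lambda$ has at least $d-q$ eigenvalues that are at least $\chi^{-1}$. Hence $\sigma_{\min}(\Psi)^2\ge p/C$ w.h.p.

Project the last display onto the $q$-dimensional range of $\Psi$ and sum over $j$. By (A.2),
$$\sum_{j>i_0}\|\Gamma g_j\|^2\le\frac Cp\,q\,(\lambda_{i_0+1}+\|A^0\|^2)\le Cq.$$

For the second claim, note that $\sum_j\|w_{jb}\|^2\ge N_b/k_0-i_0$. Omitting the irregular indices changes this sum by a bounded amount. The left side of (A.11) is therefore at least $\{1-o(1)\}\|PA'g_i\|^2/k_0$. Finally,
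$$\sum_{i>i_0}(\lambda_i-\|PA'g_i\|^2)\le\lambda_{i_0+1}\operatorname{rank}(I-P). \tag{A.12}$$
The terms are nonnegative, and the right side is at most $C\epsilon^{1/2}p^2$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1.** Choose $\theta<v<v_1<v_2<1+1/k_0$, and let
$$M^0=\frac{A^0(A^0)'}{k_0\operatorname{tr}\Sigma}.$$
If $X$ were standard Gaussian, Wick's formula and Gaussian concentration would give
$$\operatorname{tr}(M^0)^2=(1+1/k_0)\operatorname{tr}\Sigma^2+o_p(p),\qquad\operatorname{tr}(M^0\Lambda\Lambda')=\operatorname{tr}\Sigma^2+o_p(p).$$
By Lemma 1, these formulas hold for the actual $X$ with an additional error of at most $C\sqrt{c_0}\,p$.

The matrices $M^0$ and $\sum_{i>i_0}\mu_ig_ig_i'$ have norm at most $C$, and their difference has bounded rank. For small $c_0$, it follows that w.h.p.
$$\sum_{i>i_0}\mu_i(\mu_i-v_2\sigma_i)\ge\tfrac12(1+1/k_0-v_2)\operatorname{tr}\Sigma^2.$$
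Each term on the left is at most $C$. Hence at least $\kappa_1p$ indices satisfy $\mu_i\ge v_2\sigma_i$, where $\kappa_1>0$ does not depend on $\epsilon$.

Now choose $\epsilon$ small, with $(1+C_0\epsilon^{1/4})\theta<v$. By Lemma 3, at least $\kappa_1p/2$ of these indices are regular and satisfy (A.11). Since $\sum_j\sigma_j=\operatorname{tr}\Sigma$, for $\epsilon$ small enough each of them satisfies
$$\sum_{j\ \mathrm{regular}}V_{ij}\ge v_1s_i\sum_{j\ \mathrm{regular}}s_j.$$
Because $V_{ij}\le C\epsilon^{-3/2}$, each such $i$ has at least $\kappa_2p$ regular indices $j$ with $V_{ij}\ge vs_is_j$, for some $\kappa_2>0$.

Put $\kappa=\min(\kappa_1,\kappa_2)/4$ and $h=\lfloor\kappa p\rfloor$. Then $|\mathcal P|\ge\kappa^2p^2$ w.h.p., and Proposition 1 gives the first claim. The second follows because $T_n(h)$ is nonincreasing in $h$. ∎

**Proof of Theorem 2.** By scale invariance, we may take $\Sigma=I$, with a single bin.

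(i) By Lemma 1 and the bounded rank of $A^1$, the empirical distribution of the $\mu_i$ converges to the Marchenko–Pastur law with ratio $1/k_0$. For one lag and no factors, this limit is due to Wang and Yao (2015).

Fix $0<\theta<\mu(x)$. Choose $x'\in(x,1)$ and $\theta<v<v_1<\mu(x')$. W.h.p., $\mu_i\ge v_1$ for all $i\le x'p$.

Here $I-P$ has bounded rank, so $\sum_j(1-\|Pw_j\|^2)$ is bounded. Together with (A.12) and Lemma 3, this shows that, outside a bounded set of indices,
$$V_{ij}=\frac{\|PA'g_i\|^2\|Pw_j\|^2}{\operatorname{rank}P}\ge(1-\epsilon)(\mu_i-\epsilon),\qquad\frac1{4\chi}\le s_i,s_j\le1+\epsilon.$$
Take $\epsilon$ small and $h=\lfloor xp\rfloor$. The set $\mathcal P$ then contains all but $O(p)$ of the pairs with $h<i\le x'p$ and $j>h$. Proposition 1 gives $T_n(h)>2\sqrt{\theta\log p}$ w.h.p. For $x<\varrho(k_0)$ we may take $\theta>1$, which proves the bound on $\hat r$.

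(ii) W.h.p., $\max_i|s_i-1|\le C\sqrt{p/n}=o(1/\log p)$. Apply Lemma 1 with $l=\max(m,k_0)$. In statements about the numerators $g_i'X_kg_j$, it allows us to treat the $X_k$ as independent standard Gaussian matrices.

In that model, $A$ is invariant under right multiplication by orthogonal matrices. Given $\hat M$, the vector $A'g_i$ is therefore uniform on the sphere of radius $\sqrt{\lambda_i}$ in $\mathbb R^{k_0p}$. The spherical cap bound gives
$$P(|g_i'X_kg_j|>u\mid\hat M)\le2e^{-u^2/(2\mu_i)}\qquad(k\le k_0).$$
For $k>k_0$, the numerators are conditionally standard normal. Also, $\mu_{\lfloor xp\rfloor+1}\to\mu(x)$ in probability for $0\le x<1$. A union bound now gives
$$T_n(\lfloor xp\rfloor)\le\{2+o_p(1)\}\sqrt{\max\{\mu(x),1\}\log p}.$$
With part (i), this proves the first claim.

Finally, let $\varrho(k_0)<x<1$ and $h=\lfloor xp\rfloor$. Then $\mu(x)<1$ and $c_n(h)^2=\{4+o(1)\}\log p$. The lags $k\le k_0$ cause a rejection at step $h$ with probability $o(1)$. The other lags do so with probability at most $\{1+o(1)\}\alpha_n+o(1)$. Hence $\hat r\le xp$ w.h.p. ∎

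### A.4 Proof of Theorem 3

In this section, $E$ is the full $n\times(p-r)$ matrix with rows $\varepsilon_t'$, and $X_k$ is defined from it. Lemma 1 gives $\|X_k\|\le\{2+o_p(1)\}\sqrt p$.

(i) Let $\beta_k'$ and $\gamma_k$ be the first row and the first column of $X_k$, without their common entry. That entry is $O_p(1)$. Since $\omega=o(p)$,
$$\frac{A_k}{\sqrt{\omega p}}=A_k^*+O(\omega^{-1/2})+o_p(1),\qquad A_k^*=\frac1{\sqrt p}\begin{pmatrix}0&\beta_k'\\ \gamma_k&0\end{pmatrix},$$
in operator norm.

By Lemma 1, the vectors $\beta_k/\sqrt p$ and $\gamma_k/\sqrt p$ are asymptotically orthonormal. So $\sum_kA_k^*(A_k^*)'$ has rank $k_0+1$, and its nonzero eigenvalues are at least $1-o_p(1)$. Its range $\mathcal R$ is spanned by the first coordinate vector and the vectors $(0,\gamma_k')'$.

By the Davis–Kahan theorem, the projection onto the span of $g_1,\dots,g_{k_0+1}$ differs from the projection onto $\mathcal R$ by $O(\omega^{-1/2})+o_p(1)$. The compression of $A_1^*$ to $\mathcal R$ has norm at least $\|\gamma_1\|/\sqrt p=1+o_p(1)$.

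For $\omega_0$ large, the matrix $(g_i'A_1g_j)_{i,j\le k_0+1}$ therefore has norm at least $\sqrt{\omega p}/2$ w.h.p. One of its entries is then at least $\sqrt{\omega p}/\{2(k_0+1)\}$ in absolute value. Since $s_i\le\|\hat\Sigma(0)\|\le2\omega$ w.h.p., the claim follows.

(ii) If $r=0$, then $|z_{ij}(k)|\le\|X_k\|/\sigma_{\min}(E'E/n)$, which proves the result.

Let $r\ge1$, and write $Y=FL_1'+EL_2'$. Let $\Gamma_f(k)$ be the lag-$k$ autocovariance of $f_t$. We have $\|F'J^kE\|=O_p(\sqrt{np})$, and hence
$$\hat\Sigma(k)=L_1\Gamma_f(k)L_1'+o_p(\lambda)\qquad(k\ge1). \tag{A.13}$$
By Assumption 4(c), $[\Gamma_f(1),\dots,\Gamma_f(k_0)]$ has rank $r$. The $r$th singular value of $A$ is thus w.h.p. at least a constant times $\sqrt n\,\lambda$.

Next, $\|L_2\|_F^2=O(p)$, so $\|L_2E'J^kF\|=O_p(\sqrt{np})$. Separating the $K$ leading singular directions of $L_2$ gives
$$\|L_2X_kL_2'\|=O_p(\lambda+\sqrt{\lambda p})=O_p(\sqrt{\lambda p}).$$
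Since $B'L_1=0$, it follows that $\|B'A\|=O_p(\sqrt{\lambda p})$. Dividing by the $r$th singular value of $A$,
$$\|B'[g_1,\dots,g_r]\|=O_p\big(\sqrt{p/(n\lambda)}\big). \tag{A.14}$$

Let $\hat B=[g_{r+1},\dots,g_p]$. The bound (A.14) also holds for $\|(I-BB')\hat B\|$. Hence $\|L_1'\hat B\|=O_p(\sqrt{p/n})$. By Assumption 4(a) and (b), $\sigma_{\min}(L_2'\hat B)$ is bounded away from zero w.h.p.

Write $Yg_j=Fa_j+Eb_j$, where $a_j=L_1'g_j$ and $b_j=L_2'g_j$. Uniformly in $j>r$, we have $\|a_j\|=O_p(\sqrt{p/n})\|b_j\|$ and $s_j=\{1+o_p(1)\}\|b_j\|^2$. Therefore,
$$T_n(r)\le\{1+o_p(1)\}\Big\{\max_{k\le m}\|X_k\|+O_p(p/\sqrt n)\Big\}\le\{2+o_p(1)\}\sqrt p.$$

By (A.14), $\|a_r\|^2$ is w.h.p. at least a constant times $\lambda$, while $s_r$ is at most a constant times $\lambda$. By (A.13), Assumption 4(c) and compactness of the unit sphere, $\max_{k\le m}|z_{rr}(k)|$ is w.h.p. at least a constant times $\sqrt n$. Since $p=o(n)$, the test rejects at every $h<r$ and accepts at $h=r$, w.h.p. ∎
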